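\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Limits on the rate of return to equilibrium for interacting industries with lagged self-regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interacting industries, each regulating its own output with the same lag $h$, are described by a Lotka--Volterra system with conservative interaction. The question studied is how fast the linearized system can return to equilibrium. For one industry the best exponential rate is $1/h$. It is proved that two industries cannot exceed this rate, and all optimal coefficients are found. The same limit holds for any number of industries if the system is stable for all lags up to $h$. In general the limit fails: some large networks, whose stability has been lost and then restored by the lag, recover strictly faster. However, the rate is always less than $(\ln 12)/h$, whatever the number of industries.
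\end{abstract}

\section{Introduction}

Kirjanen, Malafeyev and Redinskikh [1] model the output $P$ of a mining industry and the output $Q$ of a processing industry by the system
\begin{equation}\label{two}
\begin{aligned}
P'(t)&=(a-f_1P(t-h)-bQ(t))P(t),\\
Q'(t)&=(-c+dP(t)-f_2Q(t-h))Q(t)
\end{aligned}
\end{equation}
with positive coefficients. We write $f_1,f_2$ for their $e,f$ and keep $e$ for Euler's number. If $ad>cf_1$, there is a positive equilibrium $(P^*,Q^*)$.

The corresponding model for $n$ industries is
\begin{equation}\label{many}
x_i'(t)=\Big(r_i-f_ix_i(t-h)+\sum_{j=1}^n a_{ij}x_j(t)\Big)x_i(t),\qquad i=1,\dots,n .
\end{equation}
We always assume that $h>0$ and $f_i>0$, that there is a positive equilibrium $x^*$, and that the interaction is conservative in Volterra's sense:
\begin{equation}\label{cons}
d_ia_{ij}=-d_ja_{ji}\quad\text{for some } d_1,\dots,d_n>0 .
\end{equation}
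Condition (\ref{cons}) holds for system (\ref{two}) and for every chain or tree of suppliers and consumers.

The paper [1] points out that stability may return at large lags. It ends by proposing to change the technological coefficients so that the equilibrium meets a given demand. Suppose then that all coefficients may be chosen and only the lag is fixed. \emph{How fast can a disturbed balance be recovered, and can interacting industries recover faster than a single one?}

We measure speed by the \emph{recovery rate} $\rho$, the supremum of the numbers $\rho'$ such that all solutions of the linearized system are $O(e^{-\rho't})$. For one industry it is classical that $\rho\le1/h$, with equality when $f_1x_1^*=1/(eh)$. Our aim is to show that this limit survives for two industries, and for any number of industries before the first loss of stability, but not for all networks. We also prove a bound that does not depend on $n$.

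Repeated loss and return of stability was studied in [2], and for planar systems with delay in the diagonal terms in [3,4]. Large random communities with delayed self-interaction were considered in [5]. These works are mainly concerned with the sign of $\rho$. Two results on its size suggest that interaction should help. Without lag, a skew-symmetric coupling can raise the rate from the least damping coefficient to the mean one [6]. With lag, Mazanti, Boussaada and Niculescu [7, Theorem 3.1 and Remark 3.2] obtain the rate $n/h$ for equations of order $n$ whose undelayed part has zero trace. The undelayed part of our linearized system also has zero trace, but such growth in $n$ turns out to be impossible for it.

Our upper bounds come from integral identities for the characteristic roots. This approach goes back to Bode's integral (see [8] for delay systems), and the idea of seeking an identity with a positive integrand is that of Killip and Simon [9]. The fast network is built with Kato's perturbation series [10] from a modified Wannier--Stark ladder, that is, a chain of weakly coupled, equally spaced frequencies. The stability criteria of [1] are not used.

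\section{Bounds for the roots of the quasi-polynomial}

In the variables $u_i=\sqrt{d_i/x_i^*}\,(x_i-x_i^*)$ the linearization of (\ref{many}) is
\[
u'(t)=Ju(t)-h^{-1}\Gamma u(t-h),\qquad J_{ij}=d_ia_{ij}\sqrt{\frac{x_i^*x_j^*}{d_id_j}},\qquad \Gamma=h\diag(f_ix_i^*).
\]
By (\ref{cons}), $J$ is real and skew-symmetric. So $K=ihJ$ is Hermitian, $\overline K=-K$ and $\tr K=0$. Solutions proportional to $e^{-\zeta t/h}$ correspond to the roots of
\begin{equation}\label{char}
H(\zeta)=\det(\zeta I-iK-e^{\zeta}\Gamma).
\end{equation}
Let $\sigma$ be the least real part of these roots. Then $\rho=\sigma/h$ [11, Chapter 1]. For system (\ref{two}),
\begin{equation}\label{char2}
H(\zeta)=(\zeta-\gamma_1e^\zeta)(\zeta-\gamma_2e^\zeta)+\omega^2,
\end{equation}
where $\gamma_1=hf_1P^*$, $\gamma_2=hf_2Q^*$ and $\omega=h\sqrt{bdP^*Q^*}$. The quasi-polynomial of [1] is $e^{2z}H(-z)$, and its coefficients are $c_1=\omega^2$, $c_2=\gamma_1+\gamma_2$, $c_3=\gamma_1\gamma_2$.

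For real $y$ let $s_1(y)\le\dots\le s_n(y)$ be the eigenvalues of $K+y\Gamma$.

\medskip
\textbf{Theorem 1.} Let $iK$ be real and skew-symmetric, and let $\Gamma$ be diagonal and positive definite.

Assertion A. If $s_n(1)<\pi/2$, then $\sigma\le1$. Equality holds if and only if $K=0$ and $\Gamma=I/e$.

Assertion B. For the quasi-polynomial (\ref{char2}) with any $\gamma_1,\gamma_2,\omega>0$ we have $\sigma\le1$. Equality holds if and only if $\gamma_1=\gamma_2=1/e$ and $\omega=2\pi k$ for an integer $k\ge1$.

Assertion C. For all $n$, $K$ and $\Gamma$ we have $\sigma<\ln12$.

Assertion D. For every sufficiently large integer $M$ there are $K$ and $\Gamma$ of size $n=6M$ with $\sigma>1+100M^{-4}$.

\begin{proof}
Let $\Pi=\{\re\eta>0\}$. The symbols $\Log$, $\Arg$ and all powers denote principal branches. We begin with four observations.

(i) If $(iK+\eta\Gamma)v=\zeta v$ and $|v|=1$, then $\re\zeta=(v^*\Gamma v)\re\eta$. So $\re\zeta$ and $\re\eta$ have the same sign.

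(ii) The functions $s_j$ are continuous and strictly increasing. The ratios $s_j(y)/y$ have positive limits as $y\to+\infty$, and $s_1(0)=-s_n(0)$.

(iii) If $e^x=1+x$ and $x\ne0$, then $\re x>0$ and $|\im x|>\pi/2$. Indeed, $\int_0^1e^{ux}du=1$ forces $\re x>0$. Also $v=\im x\ne0$, and $|v|\le\pi/2$ would give $1+\re x=v\cot v<1$. This already shows that $\sigma=1$ in the cases listed in Assertions A and B.

(iv) Put
\[
E(\eta)=\exp(-iK-\eta\Gamma),\qquad D(\eta)=\det(I-\eta E(\eta)).
\]
Then $\|E\|<1$ in $\Pi$, and $D$ is entire of exponential type. We have $D(\eta)=0$ exactly when $\eta=e^\zeta$ for an eigenvalue $\zeta$ of $iK+\eta\Gamma$. So the zeros of $D$ are the exponentials of the roots of $H$. Since $E(-\bar\eta)=(E(\eta)^*)^{-1}$,
\begin{equation}\label{refl}
|D(-\bar\eta)|=e^{\re\eta\,\tr\Gamma}\,|\det(\eta I+E(\eta))| .
\end{equation}

\textbf{Proof of Assertion A.} We construct a function $\varphi$ whose sum over the numbers $e^\zeta$, for the roots with $|\im\zeta|<\pi/2$, is nonnegative, although $\re\varphi\le0$ outside the circle $|\eta|=e$.

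\emph{Step 1. Comparison with the optimal single industry.} Put
\[
F(\eta)=\Log\eta-\eta/e,\qquad R(\eta)=H(\Log\eta)/F(\eta)^n .
\]
By (iii), the only zero of $F$ in $\overline\Pi$ is the double zero $\eta=e$. In $\overline\Pi$ we have $R\to1$ as $\eta\to0$ and $R\to\det(e\Gamma)$ as $\eta\to\infty$. For $y>0$,
\[
R(iy)=\prod_{j=1}^n\Big(1-\frac{i\delta_j}{F(iy)}\Big),\qquad \delta_j=s_j(y)-y/e .
\]
By (ii), every $s$ between $y/e$ and $s_j(y)$ satisfies
\begin{equation}\label{range}
s>-\pi/2\ \text{ for } y>0,\qquad s<\pi/2\ \text{ for } 0<y\le1 .
\end{equation}
The segment from $F(iy)$ to $F(iy)-i\delta_j$ consists of the points $\ln y+i(\pi/2-s)$ with such $s$, so it avoids zero. Hence $\Log(1-i\delta_j/F(iy))$ is continuous in $y$. It tends to $0$ as $y\to0$ and to a real number as $y\to\infty$.

Since $R(\bar\eta)=\overline{R(\eta)}$, the increment of $\arg R$ along $\partial\Pi$ is zero. Therefore $H(\Log\eta)$ has exactly $2n$ zeros $\eta_1,\dots,\eta_{2n}$ in $\Pi$, counted with multiplicity. Let $\mathcal C\subset\Pi$ be a simple closed contour surrounding them and the point $e$. Between $\mathcal C$ and $\partial\Pi$ there is a bounded single-valued branch of $\log R$ with
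\[
\log R(iy)=\sum_j\Log\big(1-i\delta_j/F(iy)\big),\qquad y>0 .
\]

\emph{Step 2. An identity.} Put
\[
\nu=\frac1{3(1+e^2)},\qquad W(\eta)=\frac{\eta}{\sqrt{1+\eta^2}}\prod_{k=1}^3(\eta^2+e^k)^{-\nu},
\]
\[
A(\eta)=\frac{W(\eta)}{(\eta^2-e^2)^2},\qquad \varphi(\eta)=\int_e^\eta A(\xi)F(\xi)\,d\xi .
\]
The product $AF$ is holomorphic in $\Pi$, has integrable singularities on $\partial\Pi$ and is $O(|\eta|^{-3})$ at infinity. So $\varphi$ is continuous on $\overline\Pi\cup\{\infty\}$. The choice of $\nu$ gives
\[
\frac{eW'(e)}{W(e)}=\frac1{1+e^2}-2\nu\Big(\frac e{e+1}+\frac12+\frac1{e+1}\Big)=0 .
\]
The derivative of $\eta/(\eta+e)^2$ also vanishes at $e$, so $\eta A(\eta)$ has zero residue there. Hence $\oint_{\mathcal C}A\ell\,d\eta=0$ for $\ell(\eta)=\eta(\tr\Gamma-n/e)$. As $\varphi(e)=0$, the residue theorem and integration by parts give
\[
\sum_{k=1}^{2n}\varphi(\eta_k)=\frac1{2\pi i}\oint_{\mathcal C}\varphi\,d\log R=-\frac1{2\pi i}\oint_{\mathcal C}A\,(F\log R+\ell)\,d\eta .
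\]
We move the contour to the imaginary axis and combine conjugate points. Since $\tr K=0$, we have $\ell(iy)=i\sum_j\delta_j$. Also
\[
F\Log(1-i\delta/F)+i\delta=\int_0^\delta\frac{u\,du}{F-iu}.
\]
Thus
\begin{equation}\label{sum}
\sum_{k=1}^{2n}\varphi(\eta_k)=\frac1\pi\sum_{j=1}^n\int_0^\infty\!\!\int_{y/e}^{s_j(y)}\Big(s-\frac ye\Big)\re\frac{A(iy)}{\ln y+i(\frac\pi2-s)}\,ds\,dy .
\end{equation}

\emph{Step 3. The right side of (\ref{sum}).} We claim that the real part in (\ref{sum}) is positive. For $0<y<1$ we have $\arg A(iy)=\pi/2$, and the claim follows from $s<\pi/2$. For $y>1$, apart from three singular points, $\arg A(iy)=-\theta(y)$, where
\[
\theta(y)=\pi\nu\cdot\#\{k\in\{1,2,3\}:\ k<2\ln y\}.
\]
Since $\pi\nu<1/8$, we have $\theta\le\frac14\ln y$ and $\theta<3/8$, whence $\cos\theta>0.9$. The real part has the sign of
\[
\cos\theta\,\ln y-(\pi/2-s)\sin\theta\ \ge\ \cos\theta\,\ln y-\pi\theta\ \ge\ (0.9-\pi/4)\ln y>0,
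\]
where we used (\ref{range}). So the right side of (\ref{sum}) is nonnegative. It vanishes only if $s_j(y)=y/e$ for all $j$ and all $y>0$, that is, only if $K=0$ and $\Gamma=I/e$.

\emph{Step 4. The left side of (\ref{sum}).} We show that $\re\varphi(\eta)\le0$ for $\eta\in\overline\Pi$, $|\eta|\ge e$. By symmetry and the maximum principle it suffices to consider the upper half of the boundary of this region.

On the arc $\eta=e^{1+iv}$, $0<v<\pi/2$, we have
\[
\eta^2A=-\frac{W}{4e^2\sin^2v},\qquad \frac F\eta=\frac{Z(v)}e,\qquad Z(v)=\int_0^vue^{-iu}du .
\]
Therefore
\[
\frac{d}{dv}\re\varphi=\re(i\eta AF)=\frac{\im(WZ)}{4e^3\sin^2v}.
\]
Here $-v<\Arg Z<-v/2$, because the weight $u$ is increasing. Further,
\[
\arg W=-\tfrac12\Arg(1+\eta^{-2})-\nu\sum_{k=1}^3\Arg(\eta^2+e^k).
\]
The first term lies in $[0,v/(e^2-1)]$, so $-3/8<\arg W<v/6$. Thus $-\pi<\arg(WZ)<0$, and $\re\varphi$ decreases along the arc from the value $0$.

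On the ray $\eta=iy$, $y>e$,
\[
\frac d{dy}\re\varphi=-|AF|\sin\Big(\arctan\frac{\pi/2-y/e}{\ln y}-\theta(y)\Big).
\]
The angle in brackets lies in $(-\pi,\pi/2)$. It decreases on $(e,e\pi/2]$ and is negative afterwards. So the derivative can change sign only from minus to plus, and $\re\varphi(iy)\le\max(\re\varphi(ie),\varphi(\infty))$. Finally $\varphi(\infty)<0$, because $AF<0$ on $(e,\infty)$.

If $\sigma\ge1$, then all $|\eta_k|\ge e$, so the left side of (\ref{sum}) is nonpositive. Step 3 gives $K=0$ and $\Gamma=I/e$, which proves Assertion A.

\medskip
\textbf{Proof of Assertion B.} Suppose that $\sigma\ge1$.

\emph{Step 1. A necessary condition for stability.} We first show by the usual count of roots that, for some integer $k$,
\begin{equation}\label{window}
2\pi k-\pi/2<s_2(-1)<s_2(1)<2\pi k+\pi/2 .
\end{equation}
By (iv), $\det(\eta I+E(\eta))$ has no zeros in the closed right half of the unit disc. Put $u_j=s_j(1)+\pi/2$ and $v_j=s_j(-1)-\pi/2$. These are not odd multiples of $\pi$, since $\pm i$ are not zeros. Write $\langle u\rangle\in(-\pi,\pi)$ for the residue of $u$ modulo $2\pi$, so that $\Arg(1+e^{iu})=\langle u\rangle/2$.

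On the semicircle from $-i$ to $i$ the determinant equals $\eta^2\det(I+E/\eta)$, and the eigenvalues of $I+E/\eta$ stay in $\Pi$. Its argument gains $\sum_j(\pi-\langle u_j\rangle/2+\langle v_j\rangle/2)$. On the diameter from $i$ to $-i$ it equals $\prod_je^{-is_j(y)}(1+iye^{is_j(y)})$, and its argument gains $\sum_j(s_j(1)-s_j(-1)-\langle u_j\rangle/2+\langle v_j\rangle/2)$. Hence
\[
\sum_{j=1}^2\big[(u_j-\langle u_j\rangle)-(v_j-\langle v_j\rangle)\big]=0 .
\]
Both terms are nonnegative because $u_j>v_j$. So both vanish, and (\ref{window}) follows.

As $s_2(0)=\omega>0$, we have $k\ge0$. The case $k=0$ is excluded by Assertion A, since $K\ne0$. Thus $k\ge1$.

\emph{Step 2. One branch of the characteristic equation.} Put $\gamma=(\gamma_1+\gamma_2)/2$ and $\mu=(\gamma_1-\gamma_2)/2$. For $\im\zeta>0$ define the holomorphic functions
\[
S(\zeta)=\sqrt{\gamma_1\gamma_2\omega^2-\mu^2\zeta^2},\qquad Y(\zeta)=\frac{\gamma\zeta-iS(\zeta)}{\gamma_1\gamma_2}.
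\]
Then $(\zeta-\gamma_1Y)(\zeta-\gamma_2Y)+\omega^2=0$, and the only zero of $Y$ is $i\omega$. By (i), $\re Y>0$ when $\re\zeta>0$. On the imaginary axis $Y(is)=iy(s)$, where $y(s)$ is the smaller solution of $\det(sI-K-y\Gamma)=0$. So $y(s)$ is the inverse function of $s_2$.

Using $\gamma^2\zeta^2+S^2=\gamma_1\gamma_2(\zeta^2+\omega^2)$ and $\gamma^2\omega^2-S^2=\mu^2(\zeta^2+\omega^2)$, we find
\[
\frac{Y'}{Y}=\frac{\zeta+i\gamma\omega^2/S}{\zeta^2+\omega^2}=\frac1{\zeta-i\omega}+\frac{i\omega\mu^2}{S(S+\gamma\omega)} .
\]
If $\mu\ne0$, then $-\pi/2<\Arg S<0$ in the open first quadrant, and the last term has negative real part. Therefore the function
\[
\Phi(\zeta)=\zeta-2\pi ik-\Log Y(\zeta)
\]
satisfies $\re\Phi'(1+is)\ge0$ for $s>0$, with equality only if $\mu=0$ and $s=\omega$. Every zero of $\Phi$ is a root of $H$.

\emph{Step 3. Rotation of $\Phi$.} Consider the rectangle $0\le\re\zeta\le1$, $|\im\zeta-2\pi k|\le\pi/2$, with a small half-disc around $i\omega$ removed. Follow its boundary counterclockwise from the upper right corner. By (\ref{window}) and Step 2, we have in turn:
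\begin{itemize}
\item $\im\Phi>0$ on the top side, and $\Phi<0$ at the upper left corner;
\item $\im\Phi<0$ on the left side above $i\omega$;
\item $\re\Phi>0$ on the small semicircle;
\item $\im\Phi>0$ on the left side below $i\omega$;
\item $\Phi<0$ at the lower left corner, and $\im\Phi<0$ on the bottom side.
\end{itemize}
So $\arg\Phi$ passes from $(0,\pi)$ to $(3\pi,4\pi)$. On the right side $\im\Phi$ increases strictly and vanishes at exactly one point $\zeta_0$.

If $\Phi(\zeta_0)\ne0$, the total rotation is $2\pi$ or $4\pi$. This gives a root with $\re\zeta<1$, a contradiction. If $\Phi(\zeta_0)=0$ and $\re\Phi'(\zeta_0)>0$, we bend the right side to the left near $\zeta_0$. For a $C^1$-small bend $\im\Phi$ still increases along it, and the same contradiction follows. Hence $\Phi(\zeta_0)=0$, $\mu=0$ and $\zeta_0=1+i\omega$. Then $Y=(\zeta-i\omega)/\gamma$ and $e^{1+i\omega}=1/\gamma$, which proves Assertion B.

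\medskip
\textbf{Proof of Assertion C.} Suppose that $\sigma\ge\ln12$. By (i) and (iv), the zeros $\eta_k$ of $D$ lie in $\Pi$ and satisfy $|\eta_k|\ge12$.

\emph{Step 1. A sum over all zeros.} The function $D(\eta)/(1+\eta)^n$ is bounded in $\Pi$, so $\sum_k\re(1/\eta_k)<\infty$. By Hadamard's factorization there is a real constant $b_0$ such that, for real $r$,
\[
\ln|D(-r)|=b_0r+\sum_k\ln|1+r/\eta_k| .
\]
For $r>0$ it follows that $\ln|D(-r)|-\ln|D(r)|=2b_0r-\ln|\mathcal B(r)|$, where $\mathcal B$ is the Blaschke product in $\Pi$ with zeros $\eta_k$. As $r\to+\infty$, the matrix $E(r)$ decays exponentially, so the left side is $r\tr\Gamma+O(\ln r)$ by (\ref{refl}). A Blaschke product has zero mean type, that is, $\limsup_{r\to\infty}r^{-1}\ln|\mathcal B(r)|=0$ [12, Chapter 1]. Thus $b_0=\frac12\tr\Gamma$. Put $G(r)=\ln|\det(rI+E(r))|$. Differentiating and using (\ref{refl}), we obtain
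\begin{equation}\label{T}
T(r):=\sum_k\re\frac1{\eta_k+r}=\tfrac12\tr\Gamma+G'(r),\qquad r\ge0 .
\end{equation}

\emph{Step 2. Three estimates.} Since $E(0)$ is unitary and $(\log\det E)'=-\tr\Gamma$,
\[
G'(0)=\re\tr E(0)^{-1}-\tr\Gamma\le n-\tr\Gamma .
\]
If $V$ is a holomorphic matrix function with $\|V\|\le1$ in $\Pi$, the Schwarz--Pick lemma for the functions $u^*Vv$ with unit vectors $u,v$ gives $\|V'(r)\|\le1/(2r)$. Hence
\[
G'(8)=\re\tr\big[(8I+E)^{-1}(I+E')\big]\le\frac n7\cdot\frac{17}{16}.
\]

To estimate $G'(1)$, put $X=(I-E)(I+E)^{-1}$. Its Hermitian part is positive definite in $\Pi$. Write $X(1)=X_1+iX_2$ with Hermitian $X_1,X_2$, and let $\widetilde X=X_1^{-1/2}(X-iX_2)X_1^{-1/2}$. Then $\widetilde X(1)=I$, and the same lemma for $V=(\widetilde X-I)(\widetilde X+I)^{-1}$ gives $\|\widetilde X'(1)\|\le1$. Thus
\[
X'(1)=X_1^{1/2}U_1X_1^{1/2},\qquad (I+X(1))^{-1}=(I+X_1)^{-1/2}U_2(I+X_1)^{-1/2},
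\]
where $\|U_1\|\le1$. Also $\|U_2\|\le1$, because $U_2^{-1}$ has Hermitian part $I$. By the Cauchy--Schwarz inequality for the trace,
\[
\big|\tr[(I+X(1))^{-1}X'(1)]\big|\le\tr[X_1(I+X_1)^{-1}] .
\]
Let $\chi_j>0$ be the eigenvalues of $X_1$. Since $(I+E)^{-1}=\frac12(I+X)$,
\begin{align*}
G'(1)&=\tfrac12\tr(I+X_1)-\re\tr[(I+X(1))^{-1}X'(1)]\\
&\ge\sum_j\Big(\frac{1+\chi_j}2+\frac1{1+\chi_j}-1\Big)\ge(\sqrt2-1)n .
\end{align*}
We substitute the three estimates into (\ref{T}). The terms with $\tr\Gamma$ cancel in the combination
\begin{equation}\label{neg}
2T(0)+11T(8)-9T(1)\le\Big(2+\frac{187}{112}-9(\sqrt2-1)\Big)n<0 .
\end{equation}

\emph{Step 3. The contradiction.} The left side of (\ref{neg}) equals $\sum_k\psi(\eta_k)$, where
\[
\psi(\eta)=\re\Big(\frac2\eta+\frac{11}{\eta+8}-\frac9{\eta+1}\Big).
\]
For $|y|\ge12$ we have $\psi(iy)=88/(64+y^2)-9/(1+y^2)>0$. On the arc $|\eta|=12$ with $x=\re\eta\in[0,12]$,
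\[
\psi=\frac x{72}+\frac{11(x+8)}{208+16x}-\frac{9(x+1)}{145+2x}.
\]
The derivative in $x$ is at most $\frac1{72}+\frac{880}{208^2}-\frac{1287}{169^2}<0$, and the value at $x=12$ is $\frac16+\frac{11}{20}-\frac9{13}>0$. As $\psi(\infty)=0$, the minimum principle gives $\psi(\eta_k)\ge0$ for all $k$. This contradicts (\ref{neg}) and proves Assertion C.

\medskip
\textbf{Proof of Assertion D.} We start from $N=3M$ uncoupled modes with frequencies $2\pi j$ and damping $1/e$. Each has a double root on the line $\re\zeta=1$. We couple them weakly and retune them so that all these roots remain double and move to the right.

Until the last step, $K$ is a real diagonal matrix and $\Gamma$ is a real symmetric positive definite matrix, both of size $N$. The roots are still those of (\ref{char}).

\emph{Step 1. The matrices.} Put $\varepsilon=M^{-2}$ and, for $j\in\mathbb Z$,
\[
w_j=\varepsilon\max\big(0,\min(j,N-2-j)\big).
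\]
Then $0\le w_j\le 3/(2M)$ and $|w_{j+1}-w_j|\le\varepsilon$. Let $C$ be the symmetric $N\times N$ matrix with the \emph{short} entries
\[
C_{j,j+1}=\sqrt{w_j+\tfrac{16}3(-1)^jw_j^2},\qquad C_{j,j+3}=(-1)^j\sqrt{w_j},
\]
the \emph{long} entries $C_{jk}=(60\varepsilon)^{1/3}$ for $|j-k|\in\{M,2M\}$, and zeros elsewhere. Put
\[
K=\diag(2\pi j+\kappa_j),\qquad B=2\pi C+\diag(\beta_j),\qquad\Gamma=(I+B)/e .
\]
The real tuning parameters lie in the box
\begin{equation}\label{box}
|\kappa_j|\le L\varepsilon,\qquad|\beta_j|\le L\varepsilon^2\qquad(j=1,\dots,N),
\end{equation}
where the constant $L$ is chosen in Step 3. All estimates below are for $M\to\infty$ with $L$ fixed, and are uniform in $j$ and on the box. Each row of $B$ has at most seven nonzero entries, all $O(M^{-1/2})$. In particular, $\Gamma$ is positive definite for large $M$.

\emph{Step 2. Expansion of the eigenvalues.} For complex $y$ with $|y|\le3$, the matrix $K+yB$ has exactly one eigenvalue in each disc $|s-K_{jj}|<1$. It equals
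\[
\lambda_j(y)=K_{jj}+\beta_jy+\sum_{m\ge2}g_my^m,
\]
where the real coefficients $g_m$ depend on $j$ and are given by [10, II.2]
\[
g_m=\frac1{2\pi im}\oint_{|s-K_{jj}|=1}\tr\big[(B(sI-K)^{-1})^m\big]\,ds .
\]
Expand the trace as a sum over closed walks of length $m$ on the indices. Each step contributes an entry of $B$. Each position $k$ contributes $(s-K_{kk})^{-1}$, which has modulus at most $1/\max(1,|k-j|)$. Only walks through $j$ have a nonzero integral, and there are at most $m7^m$ of them.

It follows that the terms with $m\ge9$ sum to $O(M^{-9/2})=o(\varepsilon^2)$ and that $g_6,g_8=o(\varepsilon)$. For $2\le m\le7$, walks using a diagonal entry of $B$ contribute $o(\varepsilon^2)$, and we discard them.

Let $m=3,5,7$ and $M>21$. The total displacement of the short steps is a multiple of $M$, hence zero. So their number is even. The number of long steps is then odd, and it is at least three because their displacements sum to zero. Each long step has an endpoint at distance at least $M/2$ from $j$, so at least two of the $m$ positions are that far away. Such a walk contributes $O(\varepsilon\cdot M^{-2}\cdot M^{-(m-3)/2})$. Hence $g_5,g_7=o(\varepsilon^2)$. For $m=3$ only the triangle of long entries through $j$ remains. If its other vertices are $k$ and $l$, then $g_3=4\pi\cdot60\varepsilon/((j-k)(j-l))+o(\varepsilon^2)$. That is,
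\begin{equation}\label{g3}
g_3=\begin{cases}(-240\pi+o(1))\varepsilon^2,& M<j\le2M,\\ (120\pi+o(1))\varepsilon^2&\text{otherwise.}\end{cases}
\end{equation}

For $m=2,4$, walks with long steps contribute $O(M^{-7/3})=o(\varepsilon)$. From $g_2=\sum_{k\ne j}B_{jk}^2/(K_{jj}-K_{kk})$ we get
\[
\frac{g_2}{2\pi}=w_{j-1}-w_j+\frac{w_{j-3}-w_j}3-\frac{32}3(-1)^jw_j^2+o(\varepsilon).
\]
Within distance $6$ of $j$, the short entries of $C$ differ by $O(M^{-1})$ from those of $\sqrt{w_j}\,C^0$. Here $C^0$ is the symmetric matrix on $\mathbb Z$ with $C^0_{k,k+1}=1$ and $C^0_{k,k+3}=(-1)^k$, and $C$ is extended by zeros. So, up to $O(M^{-5/2})$, the number $g_4$ is $2\pi w_j^2$ times the fourth coefficient of the eigenvalue near $j$ of $\diag(k)+yC^0$. The second coefficient of that eigenvalue is zero. Its fourth coefficient is therefore
\[
\sum_{l\ne j}\frac{z_l^2}{j-l},\qquad z_l=\sum_{k\ne j}\frac{C^0_{jk}C^0_{kl}}{j-k}.
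\]
The nonzero values of $z_l$ are
\[
z_{j\pm2}=\mp1-\tfrac43(-1)^j,\qquad z_{j\pm4}=\tfrac23(-1)^j,\qquad z_{j\pm6}=\pm\tfrac13,
\]
and the sum equals $-\frac83(-1)^j$. Consequently
\begin{equation}\label{g4}
g_4=-\frac{16\pi}3(-1)^jw_j^2+o(\varepsilon),\qquad|g_2-4g_4|\le(4\pi+o(1))\varepsilon .
\end{equation}

\emph{Step 3. Tuning.} A number $\zeta$ with $\re\zeta\le2$ is a root if and only if $\zeta=e^{\zeta-1}+i\lambda_j(-ie^{\zeta-1})$ for some $j$. With $\zeta=1+2\pi ij+x$ this becomes
\[
\Psi_j(x):=e^x-1-x+ip(x)+q(x)=0 .
\]
The functions $p$ and $q$ collect the even and the odd terms of the series. They are holomorphic, real for real $x$, and satisfy, uniformly for $\re x\le1$,
\[
p(x)=\kappa_j-g_2e^{2x}+g_4e^{4x}+o(\varepsilon),\qquad q(x)=\beta_je^x-g_3e^{3x}+o(\varepsilon^2).
\]
Thus $p=O(\varepsilon)$ and $q=O(\varepsilon^2)$. By Cauchy's estimates these expansions may be differentiated at $x=0$. From now on $p$, $q$ and their derivatives are evaluated there.

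The derivative $\Psi_j'$ has exactly one zero $\xi_j$ in $|x|<1/2$, and it depends continuously on the parameters. Taylor's formula gives
\begin{equation}\label{crit}
\xi_j=-ip'+\tfrac12p'^2-p'p''-q'+O(\varepsilon^3),\qquad \Psi_j(\xi_j)=ip+\tfrac12p'^2+q+O(\varepsilon^3).
\end{equation}
Consider the continuous map of the box (\ref{box}) with components
\begin{align*}
\kappa_j-\im\Psi_j(\xi_j)&=g_2-g_4+o(\varepsilon),\\
\beta_j-\re\Psi_j(\xi_j)&=g_3-\tfrac12(4g_4-2g_2)^2+o(\varepsilon^2).
\end{align*}
By Step 2, these are bounded by $(L_0+o(1))\varepsilon$ and $(L_0+o(1))\varepsilon^2$, with $L_0$ independent of $L$. Take $L=L_0+1$. For large $M$ the box is mapped into itself, so by Brouwer's theorem there is a fixed point. At this point $\xi_j$ is a double zero of $\Psi_j$ for every $j$.

\emph{Step 4. Position of the roots.} At the fixed point (\ref{crit}) gives $q=-\frac12p'^2+O(\varepsilon^3)$. Moreover,
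\[
q'=q-2g_3+o(\varepsilon^2),\quad p'=4g_4-2g_2+o(\varepsilon),\quad p''=16g_4-4g_2+o(\varepsilon).
\]
Hence
\[
\re\xi_j=p'(p'-p'')+2g_3+o(\varepsilon^2)=16g_4^2-4(g_2-4g_4)^2+2g_3+o(\varepsilon^2).
\]
If $j\le M$ or $j>2M$, then (\ref{g3}) and (\ref{g4}) give
\[
\re\xi_j\ge(240\pi-64\pi^2+o(1))\varepsilon^2>100\varepsilon^2 .
\]
If $M<j\le2M$, then $w_j\ge(M-2)\varepsilon$, and
\[
\re\xi_j\ge\Big(\frac{4096}9\pi^2-64\pi^2-480\pi+o(1)\Big)\varepsilon^2>100\varepsilon^2 .
\]
In other words, the middle modes gain from the fourth-order term, and the triangles pass part of this gain to the outer modes.

Now suppose that $\Psi_j(x)=0$ and $\re x\le100\varepsilon^2$. Then $x$ is bounded and $e^x-1-x=O(\varepsilon)$. By (iii), $|x|<1/2$ when $M$ is large. By Rouch\'e's theorem $\Psi_j$ has exactly two zeros in this disc, so $x=\xi_j$, a contradiction. Thus all roots satisfy $\re\zeta>1+100M^{-4}$.

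\emph{Step 5. The real system.} Choose a real orthogonal matrix $U$ such that $\Gamma_0=U^T\Gamma U$ is diagonal, and put $K_0=U^TKU$. The matrices
\[
\widehat K=i\begin{pmatrix}0&-K_0\\K_0&0\end{pmatrix},\qquad\widehat\Gamma=\begin{pmatrix}\Gamma_0&0\\0&\Gamma_0\end{pmatrix}
\]
have size $6M$ and the form required in the theorem. Their quasi-polynomial is the product of those of $(K,\Gamma)$ and $(-K,\Gamma)$. Its roots are the roots just considered and their conjugates. This proves Assertion D.
\end{proof}

\section{Fastest recovery of the balance between the industries}

We now return to the coefficients of the models.

\medskip
\textbf{Theorem 2.} Let $\rho$ be the recovery rate at the positive equilibrium.

Assertion A. Suppose that the linearization of system (\ref{many}), (\ref{cons}) is asymptotically stable for every lag in $(0,h]$. Then $\rho\le1/h$. Equality holds if and only if all $a_{ij}=0$ and all $f_ix_i^*=1/(eh)$.

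Assertion B. For system (\ref{two}) with any lag, $\rho\le1/h$. Equality holds if and only if
\begin{equation}\label{opt}
f_1P^*=f_2Q^*=\frac1{eh},\qquad bdP^*Q^*=\frac{4\pi^2k^2}{h^2}\quad\text{for an integer }k\ge1 .
\end{equation}
For any prescribed $P^*,Q^*,h>0$ there are positive coefficients satisfying (\ref{opt}).

Assertion C. For every system (\ref{many}), (\ref{cons}), $\rho<(\ln12)/h$.

Assertion D. For every $h>0$ and every sufficiently large $M$ there is a system (\ref{many}), (\ref{cons}) of $6M$ industries with $\rho>(1+100M^{-4})/h$.

\begin{proof}
We use $\rho=\sigma/h$ and the corresponding assertions of Theorem 1.

For A, note that $K$, $\Gamma$ and $s_n(1)$ are proportional to the lag. If $s_n(1)\ge\pi/2$, then $s_n(1)=\pi/2$ at some lag in $(0,h]$. At that lag $i\pi/2$ is a root of (\ref{char}), contrary to stability. So $s_n(1)<\pi/2$.

For B, only the choice of coefficients remains. Define $f_1,f_2$ by (\ref{opt}), take $d>f_2Q^*/P^*$, and define $b$ by (\ref{opt}). Then $a=f_1P^*+bQ^*$ and $c=dP^*-f_2Q^*$ are positive and give the prescribed equilibrium.

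Assertion C is immediate. For D, take $(a_{ij})=-i\widehat K/h$, $f_i=\widehat\Gamma_{ii}/h$ and $r_i=f_i-\sum_ja_{ij}$. Then (\ref{cons}) holds with $d_i=1$, and $x^*=(1,\dots,1)$.
\end{proof}

\section{Conclusions}

1. In the linear approximation, no choice of technology lets the mining and processing industries recover faster than $e^{-t/h}$. The best choice (\ref{opt}) gives both industries the same strength of self-regulation. It also makes the lag a whole multiple of $2\pi/\sqrt{bdP^*Q^*}$, the period of their undamped oscillation.

2. In the notation of [1] the optimal coefficients are $c_1=4\pi^2k^2$, $c_2=2/e$, $c_3=e^{-2}$. They all lie outside the range $c_1<4\pi^2$ treated there. In particular, the case $c_1>4\pi^2$, which is discarded in [1], does contain stable systems.

3. As long as stability has never been lost at a smaller lag, any nonzero conservative interaction keeps the rate strictly below $1/h$. This holds for any number of industries.

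4. Sufficiently large networks can exceed $1/h$. By Assertion A, every such network fails to be asymptotically stable in the linear approximation at some smaller lag. So the return of stability at large lags is necessary for doing better than a single industry.

5. The supremum $\sigma^*$ of $\rho h$ over all systems (\ref{many}), (\ref{cons}) of all sizes satisfies $1<\sigma^*\le\ln12<2.49$. Its exact value is not determined here. Neither is the least number of industries needed to exceed $1/h$, which by Assertions A and B is at least three if the industries interact.

\end{document}
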